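# Worst-Case Convergence Rates of Single-Cut Superset and Polak Algorithms for Convex Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust optimization problems whose constraint is affine in a $p$-dimensional uncertain parameter can be solved by cutting planes in two ways. Polak's algorithm collects samples from the uncertainty set. The superset algorithm of Li, Kim, and Leyffer shrinks a polytope around that set and keeps its iterates feasible. Without curvature assumptions, the standard analysis bounds the iterations needed for tolerance $\epsilon$ by a power of $1/\epsilon$. We prove that, for fixed $p$, both algorithms need only $O(\log^p(1/\epsilon))$ iterations. We require that the subproblems are convex, that each iteration adds and keeps one approximately deepest cut, and that ties are absent or broken by least norm or lexicographically. For every $p\ge3$ and each algorithm, we construct one robust linear program without ties that needs $\Omega(\log^p(1/\epsilon))$ iterations for all small $\epsilon$. Under the same rule for ties, Kelley's method for minimizing a Lipschitz convex function in fixed dimension $d\ge2$ has worst-case complexity $\Theta(\log^{d+1}(1/\epsilon))$. If ties are broken arbitrarily, a power of $1/\epsilon$ can be necessary.

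## 1 Introduction

We study the robust optimization problem

$$\min_{x\in X}\ f(x)\quad\text{s.t. } G(x,u):=u^\top h(x)-b(x)\le0,\quad\forall u\in\mathcal U, \tag{1}$$

where $X\subseteq\mathbb R^n$ collects the deterministic constraints, $h$ takes values in $\mathbb R^p$, and the uncertainty set $\mathcal U\subset\mathbb R^p$ is nonempty and compact. The optimal value is denoted by $f^*$.

Our subject is the speed of two methods for (1). Polak's algorithm [3, 10, 12], also called the cutting-set method, replaces $\mathcal U$ by a growing finite subset. The polytopic superset algorithm of Li, Kim, and Leyffer [8] replaces $\mathcal U$ by a shrinking polytope that contains it. Section 2 describes both methods and defines the terms used below.

**Assumption 1.** The iterates exist, and the following conditions hold.

1. The set $X$ and the function $f$ are convex. For Polak's algorithm, $G(\cdot,u)$ is convex for each $u\in\mathcal U$. For the superset algorithm, $\mathcal U$ is convex and $G(\cdot,u)$ is convex for each $u$ in the initial polytope.
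2. Each iteration adds exactly one cut or sample, which is $\theta$-deep for a fixed $\theta\in(0,1]$. Nothing is dropped.
3. Ties are broken consistently.

**Remark.** We impose no smoothness, curvature, or error bound on $\mathcal U$ or $f$. The gradient-free cut of [8] and the usual form of Polak's algorithm satisfy condition 2 with $\theta=1$. Condition 3 is automatic when there are no ties.

Both methods descend from the cutting-plane method of Kelley [5] and of Cheney and Goldstein [4]. Such methods often stop after few iterations in practice [7, Section 9.2], [8, Section 5], but their general theory rests on compactness. Li, Kim, and Leyffer prove subsequential convergence without a rate. Mutapcic and Boyd [10] obtain $O(\epsilon^{-n})$ iterations by a packing argument. In the other direction, Nemirovski's example [11, Section 3.3.2] makes Kelley's method take of order $(2/\sqrt3)^{n}\log(1/\epsilon)$ iterations. In fixed dimension, these bounds are exponentially far apart.

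Faster rates are known under strong convexity [15, 17], and for the one-dimensional Newton–Dinkelbach iteration [13]. They are also known for modified methods, which use second-order information [14] or query central points [9, 16]. To our knowledge, no bound polylogarithmic in $1/\epsilon$ was known for the basic methods on general convex problems, and it was not known whether linear convergence can fail in the absence of ties.

We determine the dependence on $\epsilon$ under Assumption 1. Theorem 1 shows that both algorithms stop within $O(\log^p(1/\epsilon))$ iterations. Apart from a scale factor inside the logarithm, the constant depends only on $p$ and $\theta$. Theorem 2 shows that the exponent $p$ is optimal for every $p\ge3$, on a single instance for each algorithm. For these $p$, the smallest error among the first $k$ iterations is therefore
$$\exp\bigl(-\Theta(k^{1/p})\bigr)$$
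in the worst case. This is faster than every power of $k$ and slower than every linear rate. Theorem 3 gives the corresponding result for Kelley's original method.

Section 2 recalls the algorithms. Section 3 encodes a run as a matrix of low rank and studies its structure. Section 4 derives the upper bound, Section 5 constructs the worst-case instances, and Section 6 concludes.

## 2 Background

Iterations are numbered $k=1,2,\dots$, and $\|\cdot\|$ is the Euclidean norm. Each algorithm computes an error $e_k$ and stops when $e_k\le\epsilon$.

### 2.1 Superset Algorithm

The algorithm starts from a box or another polytope $\mathcal S_1\supseteq\mathcal U$. Iteration $k$ computes a solution $x_k$ of

$$\min_{x\in X}\ f(x)\quad\text{s.t. } G(x,u)\le0,\quad\forall u\in\mathcal S_k. \tag{2}$$

This point is feasible in (1). The multipliers of the finite reformulation of (2) give $\lambda_k\ge0$ and $u_k\in\mathcal S_k$ that satisfy the first-order conditions [8, Theorem 2]. Under convexity, these conditions yield

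$$f(x)+\lambda_kG(x,u_k)\ge f(x_k),\quad\forall x\in X. \tag{3}$$

We take (3) as the defining property of $(\lambda_k,u_k)$. If $\lambda_k=0$, then $x_k$ solves (1), and we set $e_k=0$. Otherwise $e_k=\operatorname{dist}(u_k,\mathcal U)$.

The update is $\mathcal S_{k+1}=\{u\in\mathcal S_k:\ell_k(u)\le0\}$, where $\ell_k$ is affine, has a unit gradient, and is nonpositive on $\mathcal U$. The cut is *$\theta$-deep* if $\ell_k(u_k)\ge\theta e_k$. For this algorithm we put $D=\operatorname{diam}\mathcal S_1$.

Three cuts are proposed in [8] for $\mathcal U=\{u:g_j(u)\le0,\ j=1,\dots,m\}$.

- The gradient-free cut is $(u_k-z_k)^\top(u-z_k)\le0$, where $z_k$ is the projection of $u_k$ onto $\mathcal U$. It is $1$-deep for every convex $\mathcal U$.
- The Euclidean projection cut linearizes the $g_j$ at $z_k$. If $m=1$ and there is a Slater point, it equals the gradient-free cut.
- Kelley's cut linearizes the $g_j$ at $u_k$. Suppose that only a most violated $g_j$ is used, that $\|\nabla g_j\|\le\Gamma$ on $\mathcal S_1$, and that $g=\max_jg_j$ equals $-s<0$ at some point. The depth is at least $g(u_k)/\Gamma$, and moving toward that point gives $e_k\le Dg(u_k)/s$. Hence the cut is $\theta$-deep with $\theta=s/(\Gamma D)$.

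Our results do not cover the variants that add $m\ge2$ linearizations at once.

### 2.2 Polak's Algorithm

The algorithm starts from a finite set $U_1\subseteq\mathcal U$. Iteration $k$ computes a minimizer $x_k$ of $f$ over $\{x\in X:G(x,u)\le0,\ \forall u\in U_k\}$. Its error is $e_k=\max_{u\in\mathcal U}G(x_k,u)$.

It then adds a sample $u_k\in\mathcal U$, which is *$\theta$-deep* if $G(x_k,u_k)\ge\theta e_k$. For this algorithm, $D$ denotes a finite bound on $G(x_k,u)-G(x_k,u')$ over all $k$ and all $u,u'\in\mathcal U$. If $h$ is bounded on $X$, we can take $D=\operatorname{diam}(\mathcal U)\sup_X\|h\|$.

### 2.3 Tie-Breaking

In Polak's algorithm, the *candidates* of iteration $k$ are the minimizers of the subproblem. In the superset algorithm, they are the points of $\mathcal S_k$ that can serve as $u_k$ in (3) with some positive multiplier.

Let $\prec$ mean either "has smaller Euclidean norm than" or "is lexicographically smaller than." Ties are *broken consistently* if, for one fixed choice of $\prec$, the selected candidate always precedes every other candidate. Both relations have the following property.

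**(T)** If $z_1,\dots,z_m\prec z$, and $z'$ is a convex combination of $z,z_1,\dots,z_m$ with weight less than one on $z$, then $z'\prec z$.

## 3 Violation Matrix

Suppose that $0<\epsilon\le D$ and $e_1,\dots,e_N>\epsilon$. We record the violation of cut $i$ at iterate $j$ in the $N\times N$ matrix

$$A_{ij}=\frac{\ell_i(u_j)}{\theta e_j}\quad\text{(superset algorithm)},\qquad A_{ij}=\frac{G(x_j,u_i)}{\theta e_j}\quad\text{(Polak's algorithm)}.$$

We also put $M=D/(\theta\epsilon)$.

### 3.1 Basic Properties

**Proposition 1.** *Under Assumption 1, the matrix $A$ has rank at most $p+1$ and satisfies the following conditions.*

- *(A1) $A_{ii}\ge1$ and $-M\le A_{ij}\le1/\theta$ for all $i,j$.*
- *(A2) $A_{ij}\le0$ for $i<j$.*
- *(A3) For every $k<N$ and every nonzero $\alpha\in\mathbb R_+^k$, there is $i\le k$ with $A_{i,k+1}=0$ and $\sum_{j\le k}\alpha_jA_{ij}>0$.*

*Proof.* The rank bound holds because $\ell_i$ and $G(x_j,\cdot)$ are affine on $\mathbb R^p$. Condition (A2) holds because no cut is dropped, and $A_{ii}\ge1$ because the cuts are $\theta$-deep.

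For the superset algorithm, $\ell_i(u_j)\le\operatorname{dist}(u_j,\mathcal U)=e_j$ and $\ell_i(u_j)\ge\ell_i(u_i)-D\ge-D$. For Polak's algorithm, $e_j-D\le G(x_j,u_i)\le e_j$. This proves (A1).

Suppose that (A3) fails for some $k$ and $\alpha$. Let $\bar\alpha_j$ be proportional to $\alpha_j/e_j$, with $\sum_j\bar\alpha_j=1$. We treat the two algorithms in turn.

*Superset algorithm.* The point $\bar u=\sum_j\bar\alpha_ju_j$ lies in $\mathcal S_1$ and satisfies every cut $i\le k$ that is active at $u_{k+1}$. Hence, for small $\tau\in(0,1)$,
$$u':=(1-\tau)u_{k+1}+\tau\bar u=\sum_{j\le k+1}\pi_ju_j\in\mathcal S_{k+1},$$
where the $\pi_j$ are the resulting convex weights. Put $\lambda'=(\sum_j\pi_j/\lambda_j)^{-1}$ and $\omega_j=\lambda'\pi_j/\lambda_j$. The $\omega_j$ sum to one, so (3) gives

$$f(x)+\lambda'G(x,u')=\sum_j\omega_j\bigl(f(x)+\lambda_jG(x,u_j)\bigr)\ge\sum_j\omega_jf(x_j),\quad\forall x\in X. \tag{4}$$

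At $x=x_{k+1}$, the left side is at most $f(x_{k+1})$. The supersets shrink, so $f(x_j)\ge f(x_{k+1})$ for $j\le k$. Thus $f(x_j)=f(x_{k+1})$ whenever $\pi_j>0$, and (4) shows that $u'$ is a candidate of iteration $k+1$.

For each $j\le k$ with $\pi_j>0$, the point $u_{k+1}\in\mathcal S_j$ is also a candidate of iteration $j$. It differs from $u_j$, which was cut off, so $u_j\prec u_{k+1}$. By (T), $u'\prec u_{k+1}$. This contradicts the selection of $u_{k+1}$.

*Polak's algorithm.* Let $\bar x=\sum_j\bar\alpha_jx_j$. By convexity, $\bar x\in X$ satisfies the initial samples and every added sample that is active at $x_{k+1}$. Hence $x'=(1-\tau)x_{k+1}+\tau\bar x$ is feasible in subproblem $k+1$ for small $\tau\in(0,1)$.

Here $f(x_j)\le f(x_{k+1})$ for $j\le k$. Convexity of $f$ and optimality of $x_{k+1}$ force $f(x')=f(x_{k+1})$, and $f(x_j)=f(x_{k+1})$ whenever $\bar\alpha_j>0$. For these $j$, the point $x_{k+1}\ne x_j$ is a candidate of iteration $j$, so $x_j\prec x_{k+1}$. By (T), the candidate $x'$ precedes $x_{k+1}$, which is again a contradiction. ∎

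### 3.2 Flat Rows

A direct packing argument loses a power of $M$, because the entries of $A$ can be very negative. We first count the rows in which this does not happen over a given range of columns. Put $K=p/\theta$.

**Definition 1.** Row $i$ is *flat from $s$* if $s\le i$ and $|A_{ij}|\le K$ for all $s\le j\le i$.

**Proposition 2.** *Under Assumption 1, for every $s$, the number of rows that are flat from $s$ is at most*

$$\Lambda:=\Bigl(1+\frac{6p}{\theta}\Bigr)^{p+1}\Bigl(1+2^{p+1}(p+1)\ln\frac{(p+1)D}{\theta\epsilon}\Bigr). \tag{5}$$

*Proof.* Let $r=\operatorname{rank}A$, and choose $r$ rows that span a parallelepiped of largest volume. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Since all entries of $A$ have absolute value at most $M$, we obtain
$$A_{ij}=a_i^\top\xi_j,\qquad a_i,\xi_j\in\mathbb R^r,\qquad\|a_i\|_\infty\le1,\qquad\|\xi_j\|_1\le rM.$$

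Let $B_1$ be the unit $\ell_1$-ball. For $i\ge s$, define
$$H_i=\operatorname{conv}\bigl(B_1\cup\{\pm\xi_s,\dots,\pm\xi_i\}\bigr).$$
These symmetric convex bodies increase with $i$, and $B_1\subseteq H_i\subseteq rMB_1$. If row $i$ is flat from $s$, then $|a_i^\top\xi|\le K$ for all $\xi\in H_i$.

We divide $s,\dots,N$ into consecutive epochs. The first starts at $s$. If an epoch starts at $m$, then the next starts at the first $i>m$ with $\xi_i\notin3H_m$. For this $i$, the three sets $H_m$ and $\frac12H_m\pm\frac12\xi_i$ are pairwise disjoint and lie in $H_i$. Therefore
$$\operatorname{vol}H_i\ge(1+2^{1-r})\operatorname{vol}H_m.$$
Because $\ln(1+2^{1-r})\ge2^{-r}$, there are at most $1+2^rr\ln(rM)$ epochs.

Now let $i<i'$ be two flat rows in the epoch that starts at $m$. By (A1) and (A2), $a_i^\top(\xi_i-\xi_{i'})\ge1$. Since $H_m\subseteq H_i$, the points $\xi_i$ and $\xi_{i'}$ are at distance at least $1/K$ in the norm with unit ball $H_m$. All points of the epoch lie in $3H_m$. Comparing volumes shows that the epoch contains at most $(1+6K)^r$ flat rows. The claim follows from $r\le p+1$. ∎

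### 3.3 Chains of Flat Rows

The next proposition is the main step. It reaches every row other than the last through at most $p$ flat rows.

**Proposition 3.** *Under Assumption 1, for every $k<N$ there are indices $0=i_0<i_1<\dots<i_m=k$, with $m\le p$, such that row $i_l$ is flat from $i_{l-1}+1$ for $l=1,\dots,m$.*

*Proof.* Let $J=\{i\le k:A_{i,k+1}=0\}$. Ville's theorem of the alternative states that, for a real matrix $C$, either $C\alpha\le0$ for some nonzero $\alpha\ge0$, or $\gamma^\top C>0$ for some $\gamma\ge0$. By (A3), there are therefore weights $\gamma_i\ge0$ supported on $J$ with

$$\sum_i\gamma_iA_{ij}>0,\qquad j=1,\dots,k. \tag{6}$$

The rows indexed by $J$ lie in a proper subspace of the row space, because $A_{k+1,k+1}\ne0$. This subspace has dimension at most $p$. By Carathéodory's theorem for cones, we may assume that at most $p$ weights are positive. Taking $j=k$ in (6) and using (A2) shows that $\gamma_k>0$.

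Given $i_{l-1}<k$, let $i_l$ be an index of largest weight in $\{i_{l-1}+1,\dots,k\}$. Its weight is at least $\gamma_k>0$. The process thus reaches $k$ within $p$ steps.

Fix $j$ with $i_{l-1}<j\le i_l$. In (6), the terms with $i\le i_{l-1}$ are nonpositive by (A2). Every remaining term with $i\ne i_l$ is at most $\gamma_{i_l}/\theta$ by (A1), and at most $p-1$ of them are nonzero. Hence
$$0<\gamma_{i_l}\bigl(A_{i_lj}+(p-1)/\theta\bigr).$$
Together with $A_{i_lj}\le1/\theta$, this gives $|A_{i_lj}|\le K$. ∎

## 4 Convergence Analysis

**Theorem 1.** *Suppose that Assumption 1 holds and $0<\epsilon\le D$. Then the superset algorithm and Polak's algorithm each reach $e_k\le\epsilon$ within $2+2\Lambda^p$ iterations, where $\Lambda$ is given by (5). In particular, there are $c,C>0$, depending only on $p$ and $\theta$, such that*

$$\min_{j\le k}e_j\le CD\exp(-ck^{1/p}),\qquad k\ge2. \tag{7}$$

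*Proof.* Suppose that $e_1,\dots,e_N>\epsilon$. By Proposition 3, each $k<N$ is the last index of a chain of length $m\le p$. By Proposition 2, there are at most $\Lambda$ choices for $i_l$ once $i_{l-1}$ is given. Therefore
$$N-1\le\Lambda+\Lambda^2+\dots+\Lambda^p\le2\Lambda^p.$$
This proves the first claim. Solving for $\epsilon$ gives (7), where $C$ absorbs small values of $k$ because $e_2\le D$. ∎

The feasible iterates of the superset algorithm also converge in objective value at this rate, given a strictly feasible point.

**Proposition 4.** *Consider the superset algorithm under Assumption 1. Suppose that $x^*$ solves (1) and that some $\bar x\in X$ satisfies $G(\bar x,u)\le-s<0$ for all $u\in\mathcal S_1$. Then*
$$0\le f(x_k)-f^*\le\frac{f(\bar x)-f^*}{s}\,\|h(x^*)\|\,\min_{j\le k}e_j.$$

*Proof.* Taking $x=\bar x$ in (3) gives $\lambda_j\le(f(\bar x)-f^*)/s$. Taking $x=x^*$ gives
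$$f(x_j)-f^*\le\lambda_jG(x^*,u_j)\le\lambda_j\|h(x^*)\|e_j.$$
Finally, $f^*\le f(x_k)\le f(x_j)$ for $j\le k$. ∎

**Remark.** For Polak's algorithm, the affine structure was used only to bound the rank of $A$. Consider a robust linear program in $n$ variables with any number of robust constraints. Suppose that one most violated constraint is added per iteration, ties are broken consistently, and the constraint values at the iterates are bounded. The rank is then at most $n+1$, so $O(\log^n(1/\epsilon))$ iterations suffice, whatever the dimensions of the uncertainty sets.

## 5 Worst-Case Instances

We now show that all $p$ logarithmic factors occur when $p\ge3$. Put $d=p-1\ge2$ and $\delta=1/(100d)$.

Section 5.1 builds a counter with $d$ digits. Its nesting follows the idea of the Klee–Minty cube [6] and of deformed products [1]. Section 5.2 restarts the counter near successive vertices of a polygon, which supplies the last factor. Section 5.3 turns the resulting run into robust linear programs.

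### 5.1 A Counter

**Definition 2.** Affine functions $q_1,\dots,q_d$ *pin* a point $P\in\mathbb R^d$ *with bound* $\nu$ if they vanish at $P$, have linearly independent gradients, and satisfy
$$w_1+\dots+w_d=\text{const}-\sum_l\nu_lq_l(w)\qquad\text{for some }\nu_l\in(0,\nu].$$

**Proposition 5.** *There is $E\ge7$, depending only on $d$, with the following property. For every integer $L\ge1$ there are $N\ge L^d$, points $P_0,\dots,P_N\in[0,\delta]^d$, and affine functions $c_0,\dots,c_{N-1}$ such that:*

1. *Each $c_k$ has the form $a_0-\sum_{l=1}^da_lw_l$, with $0\le a_l\le1/4$, $a_0\le\delta a_1$, and $a_1\ge E^{-L}$.*
2. *We have $c_i(P_k)\le0$ for $i<k$. For $k<N$, we have $c_k(P_k)\ge E^{-L}$, and $c_i(P_k)\le c_k(P_k)/3$ for $i>k$.*
3. *Each $P_k$ is pinned with bound $E^L$ by functions from $\{-w_1,\dots,-w_d,c_0,\dots,c_{k-1}\}$.*

*Proof.* Put $B=4^L/\delta$. Let $\beta_{l,m}=4^{-m}B^l$ for $0\le m<L$, and let $\beta_{l,L}=0$. For $m<L$ we have $B^{l-1}/\delta\le\beta_{l,m}\le B^l$.

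For words with digits in $\{0,\dots,L\}$, define $c_\emptyset=1$ and
$$c_{m_1\dots m_l}(w)=4^{-m_l}\bigl(c_{m_1\dots m_{l-1}}(w)-\beta_{l,m_l}w_l\bigr).$$
For a word $\mathbf m$ of length $d$, define the coordinates of a point $P_{\mathbf m}$ recursively. Starting from $v_0=1$, put
$$w_l=\begin{cases}0,&m_l=0,\\ v_{l-1}/\beta_{l,m_l-1},&m_l\ge1,\end{cases}\qquad v_l=c_{m_1\dots m_l}(w).$$

We list the $N=L(L+1)^{d-1}$ words with $m_1<L$ in lexicographic order. They give the functions $c_k$ and the points $P_k$ for $k<N$. The next word, $(L,0,\dots,0)$, gives $P_N$. The functions will be rescaled at the end.

*Values.* Fix $P_{\mathbf m}$, and put $\rho_l(m)=4^{-m}(v_{l-1}-\beta_{l,m}w_l)$. The definitions give:

- $v_l=\rho_l(m_l)$ and $\frac34\,4^{-m_l}v_{l-1}\le v_l\le v_{l-1}$;
- $\rho_l(m)\le0$ for $m<m_l$, with equality for $m=m_l-1$;
- $\rho_l(m)\le4^{-m_l-1}v_{l-1}\le v_l/3$ for $m>m_l$.

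In particular, $P_{\mathbf m}\in[0,\delta]^d$ and $c_{\mathbf m}(P_{\mathbf m})=v_d\ge4^{-(L+1)d}$.

Let $\mathbf m'$ first differ from $\mathbf m$ in position $l$. The function indexed by its prefix of length $l$ has value $\rho_l(m_l')$ at $P_{\mathbf m}$. If $m_l'<m_l$, this value is nonpositive, and it stays so as digits are appended. If $m_l'>m_l$, it is at most $v_l/3$. This bound also persists, since for $l'>l$ and any digit $m$,
$$4^{-m}\bigl(v_{l'-1}/3-\beta_{l',m}w_{l'}\bigr)\le\rho_{l'}(m)/3\le v_{l'}/3.$$

*Coefficients.* The function $c_{\mathbf m}$ has
$$a_0=4^{-(m_1+\dots+m_d)},\qquad a_l=4^{-(m_l+\dots+m_d)}\beta_{l,m_l}\le B^d.$$
If $m_l<L$, then $a_l\ge4^{-Ld}$. If $m_1<L$, then $a_0\le\delta a_1$.

*Pinning.* If $m_l=0$, let $q_l=-w_l$. Otherwise let $q_l$ be the function with the earlier word $(m_1,\dots,m_{l-1},m_l-1,L,\dots,L)$. In both cases, $q_l$ vanishes at $P_{\mathbf m}$ and does not involve $w_{l+1},\dots,w_d$. Its coefficients satisfy $a_l\ge4^{-Ld}$ and $0\le a_{l'}\le\delta a_l$ for $1\le l'<l$.

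The vectors $-\nabla q_l/a_l$ thus form a triangular system with unit diagonal and off-diagonal entries in $[0,\delta]$. Back substitution expresses $(1,\dots,1)$ as their combination with coefficients in $[1-d\delta,1]$. Hence $P_{\mathbf m}$ is pinned with bound $4^{Ld}$.

Finally, divide every $c_k$ by $4B^d$. All three claims hold once $E^L\ge4^{(L+1)d+1}B^d$ for all $L\ge1$, which is true for a constant $E$ that depends only on $d$. ∎

### 5.2 An Infinite Slow Run

**Proposition 6.** *Let $d\ge2$. There are affine functions $F_0,F_1,\dots$ on $\mathbb R^d$ whose coefficients tend to zero, a bounded sequence $(\bar y_k,t_k)_{k\ge1}$ in $[0,2]^d\times\mathbb R$, and constants $\mu,C>0$ with the following properties. Put $v_k=F_k(\bar y_k)-t_k$ and $\bar y_0=(2,\dots,2)$.*

- *(a) The point $(\bar y_k,t_k)$ is the unique minimizer of $t$ subject to $y\ge0$ and $F_i(y)\le t$ for $0\le i<k$.*
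- *(b) For $k\ge1$ and $i\ne k$, we have $F_i(\bar y_k)\le F_k(\bar y_k)-\mu v_k$. Also, $F_i(\bar y_0)\le F_0(\bar y_0)-\mu$ for $i\ge1$.*
- *(c) Both $v_k$ and $-t_k$ are at least $\exp(-Ck^{1/(d+1)})$.*

*Proof.* Let $\eta>0$ be sufficiently small in terms of $d$. All constants in $O(\cdot)$ depend only on $d$.

*Step 1: the functions.* For integers $i\ge0$, put
$$\tau_i(y)=1-2^i(1-y_1+y_2)+4^iy_2,$$
so that $\tau_0=y_1$. The run consists of phases $j=1,2,\dots$. Phase $j$ uses the affine coordinates
$$w^j=(\tau_{2j-1},\tau_{2j},y_3,\dots,y_d).$$
Write $w=w^j$ and $s=2^{\,i-(2j-1)}$. Since $\tau_i$ is a quadratic polynomial in $s$, interpolation at $s=0,1,2$ gives

$$\tau_i=(1-s)(1-s/2)+s(2-s)\,w_1+\tfrac12s(s-1)\,w_2. \tag{8}$$

Comparing the coefficients of $s^2$ gives $\zeta_j:=4^{2j-1}y_2=\frac12-w_1+\frac12w_2$.

Apply Proposition 5 with $L=j$. The functions of phase $j$ are
$$\phi_j+\eta^j\psi(w^j),\qquad\text{where }\phi_j=\eta^{2j}\Bigl(\sum_lw_l^j-10\Bigr),$$
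and $\psi$ runs through $0,-w_2,-w_1,c_0,\dots,c_{N-1}$ in this order. Listing the phases one after another defines $F_0=\phi_1,F_1,F_2,\dots$. The coefficients in phase $j$, as functions of $y$, are $O((16\eta)^j)$ and so tend to zero.

When $w_3,\dots,w_d\ge0$, part 1 of Proposition 5 gives, for each $\psi\ne0$ of phase $j$,

$$\psi(w)\le\max\{0,-w_2\}\ \text{ if }w_1\ge\delta,\qquad\psi(w)\le-\tfrac12E^{-j}\ \text{ if }w_1,w_2\ge1. \tag{9}$$

*Step 2: the points.* Put $\chi_1=y_1$. For $j\ge2$, put
$$\chi_j=\tau_{2j-2}+\eta^{1-j}(\phi_j-\phi_{j-1}).$$
Then $\phi_j-\eta^{j-1}\chi_j$ is the function of phase $j-1$ with $\psi=-w_2$. By (8), in the coordinates $w=w^j$, the coefficients of $\chi_j$ are within $O(\eta)$ of those of
$$\chi=\tfrac38+\tfrac34w_1-\tfrac18w_2,$$
uniformly in $j$.

Define $Q_j$ by $\chi_j=\zeta_j=0$ and $R_j$ by $\chi_j=w_2=0$, in both cases with $w_3=\dots=w_d=0$. We have the identities
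$$w_1+w_2=6\chi+\tfrac72\zeta_j-4=\tfrac43\chi+\tfrac76w_2-\tfrac12.$$
By continuity, the following statements hold for small $\eta$, uniformly in $j$.

- The first two coordinates of $Q_j$ are within $\delta$ of $(-1,-3)$. The point is pinned with bound $7$ by $-\chi_j,-\zeta_j,-w_3,\dots,-w_d$.
- The first two coordinates of $R_j$ are within $\delta$ of $(-\frac12,0)$. The point is pinned with bound $7$ by $-\chi_j,-w_2,\dots,-w_d$.

The points of phase $j$ are $Q_j,R_j,P_0,\dots,P_N$, all read in the coordinates $w^j$. Each is given the height $t=\phi_j$, so that

$$-15\eta^{2j}\le t\le-9\eta^{2j}. \tag{10}$$

Listing the phases in order defines $(\bar y_k,t_k)$ for $k\ge1$. At $Q_j,R_j,P_0,\dots,P_{N-1}$, the function $F_k$ is the one with $\psi=-w_2,-w_1,c_0,\dots,c_{N-1}$, respectively. At $P_N$ it is $\phi_{j+1}$.

*Step 3: coordinates of the other phases.* At $(w_1,w_2)=(-1,-3)$, $(-\frac12,0)$, and $(0,0)$, the right side of (8) equals
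$$1-2s,\qquad(1-2s)(1-s/2),\qquad(1-s)(1-s/2),$$
respectively. Changing $w_1$ and $w_2$ by at most $\delta$ changes this value by at most $\delta$ if $s\le\frac12$, and by at most $\frac32\delta s^2$ if $s\ge4$. At the points of phase $j$ we therefore have the following bounds.

- For $i<j$, we have $w_1^i\ge\delta$ and $\sum_lw_l^i\le3$. Also $w_2^i\ge0$, except possibly for $i=j-1$ at $Q_j$ and $R_j$.
- For $i>j$, we have $|w_1^i|+|w_2^i|=O(16^{i-j})$. At $P_0,\dots,P_N$, we also have $w_1^i\ge16/6$ and $w_2^i\ge64/6$.

The same estimates give $y_1=\tau_0\in[0,2]$, using $y_1=0$ at $Q_1$ and $R_1$. Further, $\zeta_j\in[0,2]$ at all points of the phase. Hence all points lie in $[0,2]^d$.

*Step 4: proof of (a).* Let $(\bar y_k,t_k)$ belong to phase $j$. We first check feasibility.

For $i<j$, Step 3 and (10) give $\phi_i\le-7\eta^{2i}\le t_k$. The function of phase $i$ with $\psi=-w_2$ is also at most $t_k$: either $w_2^i\ge0$, or we are in the exceptional case, where it equals $t_k$ because $\chi_j=0$. By the first part of (9), all functions of phase $i$ are at most $t_k$. The preceding functions of phase $j$ are at most $t_k$ by the definition of $R_j$ and by Proposition 5.

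Next, let $(y,t)$ be any feasible point, and put $z=t-\phi_j(y)\ge0$. The point $\bar y_k$ is pinned with bound $E^j$ by functions $q_1,\dots,q_d$. Each $q_l$ is either nonpositive for $y\ge0$, or is such that $\phi_j+\eta^jq_l$ or $\phi_j+\eta^{j-1}q_l$ is among $F_0,\dots,F_{k-1}$. In all cases $q_l\le\eta^{-j}z$ at $y$. Moreover,
$$t-t_k=z-\eta^{2j}\sum_l\nu_lq_l=\Bigl(1-\eta^j\sum_l\nu_l\Bigr)z+\eta^{2j}\sum_l\nu_l\bigl(\eta^{-j}z-q_l\bigr).$$
For $d\eta E<1$, all terms on the right are nonnegative. They all vanish only if $z=0$ and every $q_l=0$, that is, only at $(\bar y_k,t_k)$.

*Step 5: proof of (b).* Call $F_i(\bar y_k)-t_k$ the excess of $F_i$. It is nonpositive for $i<k$. For the other functions we distinguish three cases within phase $j$.

1. At $Q_j$, the excess of $F_k$ is at least $2.9\eta^j$, and the other functions of phase $j$ have excess at most $1.1\eta^j$. At $R_j$, the corresponding numbers are $0.49\eta^j$ and $0.13\eta^j$. Here we used $a_l\le1/4$ and $a_0\le\delta a_1$. By Step 3, functions of later phases have excess $O(\eta^{j+1})$.

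2. At $P_0,\dots,P_{N-1}$, the excess of $F_k$ is at least $(\eta/E)^j$. The other functions of phase $j$ have at most one third of this excess. By Step 3 and (9), a function of a phase $i>j$ is at most $\phi_i$. Its excess is therefore at most $O(\eta^{2j})=O(\eta E)\,(\eta/E)^j$.

3. At $P_N$, Step 3 gives $3\eta^{2j+2}\le\phi_{j+1}=O(\eta^{2j+2})$. Hence $9\eta^{2j}\le v_k\le16\eta^{2j}$. Functions of phases up to $j$ are negative, and functions of phases beyond $j+1$ are at most $O(\eta^{2j+4})$. By (9), the remaining functions of phase $j+1$ are at most
$$\phi_{j+1}-\tfrac12(\eta/E)^{j+1}\le\phi_{j+1}-\eta^{2j+2}.$$

For small $\eta$, the first claim of (b) follows with $\mu=\eta^2/16$.

At $\bar y_0$ we have $\tau_i=1-2^i+2\cdot4^i\ge1$. Thus $\phi_1\ge26\eta^2$, while $\phi_i=O(\eta^4)$ for $i\ge2$. The second part of (9) now gives the second claim.

*Step 6: proof of (c).* Step 5 and (10) show that $v_k\ge\eta^{2j}$ and $-t_k\ge\eta^{2j}$ in phase $j$. Phase $i$ contains more than $i^d$ points. An index $k$ in phase $j$ therefore satisfies $k\ge(j-1)^{d+1}/(d+1)$, so $j\le3k^{1/(d+1)}$. ∎

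### 5.3 Robust Linear Programs

**Theorem 2.** *Let $p\ge3$. For Polak's algorithm, and for the superset algorithm with gradient-free cuts started from a box, there is an instance of (1) with the following properties. The functions $f,h,b$ are affine, $X$ is a polyhedron, and $\mathcal U\subset\mathbb R^p$ is compact and convex. Assumption 1 holds with $\theta=1$, no ties occur, and for a constant $C$,*
$$e_k\ge\exp(-Ck^{1/p}),\qquad|f(x_k)-f^*|\ge\exp(-Ck^{1/p}),\qquad\forall k\ge1.$$
*In particular, the algorithm needs $\Omega(\log^p(1/\epsilon))$ iterations as $\epsilon\to0$.*

*Proof.* Use Proposition 6 with $d=p-1$, and let $F=\sup_iF_i$. Since $F_i(y)\to0$ for each $y$, we have $F\ge0$.

*Polak's algorithm.* Take $x=(y,t)\in X=[0,2]^d\times\mathbb R$, with $f=t$, $h=(y,1)$, and $b=t$. Let $\mathcal U$ be the closed convex hull of the coefficient vectors of the $F_i$. The robust constraint then reads $F(y)\le t$, so $f^*\ge0$. Let the initial sample be the coefficient vector of $F_0$.

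By (a) and (b), induction shows that $x_k=(\bar y_k,t_k)$ is the unique solution of subproblem $k$, and that $F_k$ gives its unique most violated sample. Hence $e_k=v_k$ and $f^*-f(x_k)\ge-t_k$, and (c) applies.

*Superset algorithm.* Let $\sigma>0$ be a small constant. For $u\in\mathbb R^p$, write
$$y(u)=(u_1,\dots,u_d),\qquad t(u)=(\mathbf 1^\top u-2p)/\sigma.$$
Define
$$\mathcal S_1=[0,3p]^p,\qquad\mathcal H_i=\{u:F_i(y(u))\le t(u)\},\qquad\mathcal U=\mathcal S_1\cap\bigcap_{i\ge0}\mathcal H_i.$$
The instance has one decision variable:
$$\min_{x\in\mathbb R}\ x\quad\text{s.t. }-\mathbf 1^\top u\le x,\quad\forall u\in\mathcal U.$$
The candidates of iteration $k$ are exactly the minimizers of $\mathbf 1^\top u$ over $\mathcal S_k$.

Let $\Gamma$ bound the norms of the gradients of the $F_i$. The inner normal of $\mathcal H_i$ is $n_i=\mathbf 1-\sigma(\nabla F_i,0)$. For small $\sigma$, its entries lie in $[\frac12,\frac32]$, and $\|n_i\|\ge1$. We use one observation repeatedly. If the projection of a point onto $\mathcal H_i$ lies in $\mathcal U$, then it is also the projection onto $\mathcal U$, and the gradient-free cut is $\mathcal H_i$.

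The first iteration selects $u=0$. As $\sigma\to0$, the projection of $0$ onto $\mathcal H_0$ tends to $(2,\dots,2)$. This point is interior to $\mathcal S_1$, and $F=F_0$ near $\bar y_0$ by (b). For small $\sigma$, the projection thus lies in $\mathcal U$, and the first cut is $\mathcal H_0$.

Suppose that the first $k$ cuts are $\mathcal H_0,\dots,\mathcal H_{k-1}$. Let $u$ be the point with $y(u)=\bar y_k$ and $t(u)=t_k$. For small $\sigma$, its last coordinate lies in $[1,2p]$, so $u\in\mathcal S_1$. By (a), it is the unique candidate of iteration $k+1$. Its projection onto $\mathcal H_k$ is
$$z=u+\sigma v_k\,n_k/\|n_k\|^2.$$

The displacement has positive entries and norm at most $\sigma v_k$. Since the $v_k$ are bounded, $z\in\mathcal S_1$ for small $\sigma$, uniformly in $k$. Each difference $F_k-F_i$ changes by at most $2\Gamma\sigma v_k$ along the displacement. If $2\Gamma\sigma\le\mu$, then (b) gives $F(y(z))=F_k(y(z))=t(z)$. Hence $z\in\mathcal U$, and the next cut is $\mathcal H_k$.

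Finally, $t(\cdot)\ge0$ on $\mathcal U$. Therefore
$$e_{k+1}=\frac{\sigma v_k}{\|n_k\|}\ge\frac{\sigma v_k}{2\sqrt p},\qquad f(x_{k+1})-f^*\ge-\sigma t_k.$$
Both quantities are also positive in the first iteration. The claim follows from (c) after enlarging $C$. ∎

Kelley's method minimizes a convex function $F$ over a compact convex set $Y\subset\mathbb R^d$. At each step it minimizes over $Y$ the maximum of all previous linearizations of $F$, and it linearizes $F$ at the minimizer. Its *gap* is the best function value found minus the minimum of this model.

**Theorem 3.** *Fix $d\ge2$. Suppose that the subgradients used have norm at most $\Gamma$ and that ties among model minimizers are broken consistently. Then Kelley's method reaches gap $\epsilon\le\Gamma\operatorname{diam}Y$ within*
$$O\bigl(\log^{d+1}(2\Gamma\operatorname{diam}(Y)/\epsilon)\bigr)$$
*iterations. There is one Lipschitz convex function on a box for which the method has no ties and needs $\Omega(\log^{d+1}(1/\epsilon))$ iterations as $\epsilon\to0$.*

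*Proof.* Kelley's method is Polak's algorithm with $x=(y,t)$, $f=t$, $h=(y,1)$, $b=t$, and $p=d+1$. Here $\mathcal U$ is the closure of the set of coefficient vectors of the linearizations that can be returned. We can take $\theta=1$ and $D=2\Gamma\operatorname{diam}Y$, and the gap is at most $e_k$. Theorem 1 gives the upper bound.

For the lower bound, take $F=\sup_iF_i$ on $[0,2]^d$ and start at $\bar y_0$. By (a) and (b) of Proposition 6, the iterates are the $\bar y_k$. Since $F\ge0$, the gap is at least $-t_k$, and (c) applies. ∎

### 5.4 Role of the Assumptions

**Example 1 (inconsistent ties).** Let $p\ge3$, and let $\mathcal B$ be the unit ball of $\mathbb R^{p-1}$. Take $\mathcal U=\mathcal B\times[0,1]$ and $\mathcal S_1=[-1,1]^{p-1}\times[0,1]$. We minimize $x$ subject to $u_p\le x$ for all $u\in\mathcal U$, using gradient-free cuts.

Every point of the top facet of $\mathcal S_k$ is a candidate. Always select one that is farthest from $\mathcal U$. Then no cut involves $u_p$, and the algorithm stops only when the cross-section of $\mathcal S_k$ lies in $(1+\epsilon)\mathcal B$.

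A half-space containing $\mathcal B$ excludes from the sphere of radius $1+2\epsilon$ only a cap of angular radius $O(\sqrt\epsilon)$. Hence $\Omega(\epsilon^{-(p-2)/2})$ iterations are needed. A rule for ties thus separates polylogarithmic from polynomial behavior.

**Example 2 (no affine structure).** Li, Kim, and Leyffer [8] name general dependence on $u$ as a direction for further work. For Polak's algorithm, the polylogarithmic bound does not extend to that setting, even for convex problems in fixed dimension $n\ge3$.

For small $\epsilon$, choose unit vectors $y_1,\dots,y_{N+1}\in\mathbb R^{n-1}$ with pairwise inner products at most $1-2\epsilon$, where $N=\Omega(\epsilon^{-(n-2)/2})$. Put $\sigma=\epsilon/(3N+2)$. We minimize $t$ over $x=(y,t)$ with $\|y\|\le1$, under the scenarios $0,\dots,N$ given by
$$G(x,0)=\sigma\|y-y_1\|-t,$$
$$G(x,i)=\max\bigl\{y_i^\top y-1+2\epsilon,\ \sigma(3i+\|y-y_{i+1}\|)-t\bigr\},\qquad1\le i\le N.$$

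With samples $0,\dots,k-1$ and $k\le N$, the unique solution is $(y_k,3\sigma(k-1))$. There, scenario $k$ has violation $2\epsilon$, and all others have violation at most $\epsilon$. Started from sample $0$, the algorithm therefore takes more than $N$ iterations.

## 6 Conclusion

For convex subproblems, one deep cut per iteration, and consistently broken ties, the superset algorithm and Polak's algorithm stop within $O(\log^p(1/\epsilon))$ iterations in fixed dimension $p$. The proof reaches each iteration through a chain of at most $p$ cuts, with only logarithmically many choices at each link. For $p\ge3$, fixed robust linear programs attain the bound, so neither method converges linearly in general.

Three questions remain open here. We have not determined the optimal exponent for $p\le2$. The constant in Theorem 1 is $(2p/\theta)^{O(p^2)}$, and we do not know its true growth in $p$. Finally, the analysis does not cover variants that add several cuts per iteration.
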